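# A Comparison Theorem for Learning in the Presence of Partial Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

The question of when one kind of additional information is at least as useful to a learning machine as another is investigated. A *standard* for partial explanations is any requirement on a program's correct and incorrect predictions that survives adding correct predictions, withdrawing incorrect ones, and omitting finitely many. For any two standards $A$ and $B$, it is shown that every class of recursive functions identifiable in the limit with $A$ is identifiable with $B$ if and only if $A$ is reducible to $B$. The reducibility concerns the information alone and mentions no learning problem. If $A$ forbids errors, it says that a $B$-explanation can be translated, in the limit from the data, into an $A$-explanation. This is a counterpart of Blackwell's theorem on the comparison of experiments.

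The characterization also holds for arbitrary kinds of information that disregard a common infinite recursive set of experiments. Under that assumption it extends to identification with anomalies, behaviorally correct identification, simulation by teams, and vacillatory language learning. Finally, the standards that are independent of the encoding of experiments are classified by learning power. Those that tolerate infinitely many errors are useless.

## 1 Introduction

Suppose that two scientists study the same phenomenon and see the same experimental data. Each has inherited an imperfect theory. The first theory is never wrong but is often silent. The second answers almost every question but is sometimes wrong. Which scientist is better placed to find a complete explanation?

In Gold's model [Gol67], a phenomenon is a recursive function, and a scientist is a machine that reads its graph and must converge to a program for it. This criterion is called **Ex**-identification. Jain and Sharma [JS91] also gave the machine a *partial explanation*, a program for part of the function. They measured its quality by the density of its domain and proved that greater density gives greater learning power. They closed with two objections to their model. Inherited theories make errors, and density depends on how the experiments are numbered.

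Behind both objections lies one question: what makes one kind of partial explanation better than another? Blackwell [Bla53] answered the corresponding question in statistics. One source of information is at least as valuable as another in every decision problem exactly when it can be used to simulate the other. We prove a theorem of this form for inductive inference.

The obvious notion of simulation is translation in the limit, but this is too demanding in general. The right notion uses finite lists of candidates. We call $A$ *reducible* to $B$ if, from $B$-information and the data, lists can be certified in the limit so that two conditions hold. Every certified list contains valid $A$-information. Moreover, for any $\Sigma_2$ test that all valid $A$-information passes, some certified list passes in its entirety. Our results are as follows.

1. For any two standards $A$ and $B$, with or without errors, $A\mathbf{Ex}\subseteq B\mathbf{Ex}$ iff $A$ is reducible to $B$ (Theorem 1). The standards need not be effective in any sense.
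2. The same holds for arbitrary kinds of information that disregard a common infinite recursive set. Here we also characterize the number of machines with $B$ needed to replace one machine with $A$. It is the same for syntactic and for semantic convergence (Theorem 2).
3. Two standards that forbid errors have equal **Ex**-learning power only if they are identical (Theorem 3).
4. A standard invariant under recursive renumbering of the experiments is useless if it tolerates infinitely many errors. The useful invariant standards correspond to the family of infinite r.e. sets and to invariant families of simple and cofinite sets (Theorem 4).
5. For languages, again with a common disregarded set, reducibility characterizes vacillatory identification from text (Theorem 5).

We briefly note earlier work. Upper bounds on program size were studied as additional information by Freivalds and Wiehagen [FW79] and by Jain and Sharma [JS93]. Hoyrup and Rojas [HR17] and Brattka [Bra23] examine the sense in which such a bound is all that a program adds to its graph. Closest to our subject, Case, Kaufmann, Kinber and Kummer [CKKK97] characterize **Ex**-learning power combinatorially for one family of approximate information, the frequency computations. The degrees of inferability [FGJ+94, KS96] compare oracles, which do not depend on the function being learned.

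Our proofs use amalgamation of programs [FW79, CS83], aggregation of convergent learners [PS88], the idea behind the non-union theorem [BB75], and the diagonalizations of Case and Smith [CS83]. Using the class learned by one interpreting machine as a universal witness follows the self-learning classes of Case and Kötzing [CK10]. The new step is to extract a reduction from the configurations in which a diagonalization stalls.

## 2 Notation

Recursion theoretic notation follows [Rog67]. We fix an acceptable programming system $\varphi$ with Blum complexity measure $\Phi$. Put $W_i=\mathrm{domain}(\varphi_i)$ and $W_i^n=\{x\le n\mid \Phi_i(x)\le n\}$. The class of total recursive functions is $\mathcal R$. The pairing bijection satisfies $\langle x,y\rangle\ge\max(x,y)$, and $\pi_1$ is its first projection. Triples are coded similarly. We write $X\subseteq^*X'$ if $X-X'$ is finite, and $\mathbf d(X)$ for the lower density of $X$.

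The string $(f(0),\dots,f(n-1))$ is $f[n]$. For a string $\sigma$, the function $\sigma v0^\infty$ consists of $\sigma$, then $v$, then zeros. A *list* $D$ is a finite set given by its canonical index. On input $x$, the program $\mathrm{amal}(D)$ runs all $\varphi_i(x)$ with $i\in D$ in parallel and returns the first value found. Machines are total.

A relation $R(x,f)$ is $\Sigma_2$ if it has the form $(\exists w)(\forall n)P(x,w,f[n])$ with $P$ recursive. For a fixed $f\in\mathcal R$, such a relation defines a $\Sigma_2$ set.

**Lemma 1** *For every $\Sigma_2$ relation $R(y,x,f)$, some machine, given $x$ and fed $f$, converges to a $y$ with $R(y,x,f)$ whenever one exists.*

**Proof of Lemma 1:** At time $n$, output the first component of the least $\langle y,w\rangle\le n$ not yet refuted, or $0$ if there is none. □

## 3 Function Inference

### 3.1 Fundamental Paradigms and Kinds of Information

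Let $a\in\mathbb N\cup\{*\}$ and $m\in\mathbb N$. A machine $\mathbf{Ex}^a$-*identifies* $f$ if its conjectures on $f$ converge to a program that differs from $f$ on at most $a$ arguments (finitely many if $a=*$). It $\mathbf{Bc}^m$-*identifies* $f$ if almost all of its conjectures differ from $f$ on at most $m$ arguments. The superscript $0$ is omitted. By [CS83],

$$\mathbf{Ex}\subset\mathbf{Ex}^1\subset\cdots\subset\mathbf{Ex}^*\subset\mathbf{Bc}\subset\mathbf{Bc}^1\subset\cdots.$$

An $\mathbf{Ex}^*$ machine becomes a $\mathbf{Bc}$ machine by patching its conjectures with the data seen.

**Definition 1** A *kind of information* $A$ assigns a nonempty set $A(f)\subseteq\mathbb N$ to each $f\in\mathcal R$. Let $\mathbf I$ be one of the criteria above.

(a) $A\mathbf I(\mathbf M)$ is the set of $f\in\mathcal R$ such that $\mathbf M(p,\cdot)$ $\mathbf I$-identifies $f$ for every $p\in A(f)$.

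(b) $A\mathbf I=\{\mathcal C\mid(\exists\mathbf M)[\mathcal C\subseteq A\mathbf I(\mathbf M)]\}$.

(c) (After [Smi82].) $\mathcal C\in A\mathbf{Team}_k\mathbf I$ iff there are $\mathbf M_1,\dots,\mathbf M_k$ such that, for all $f\in\mathcal C$ and $p\in A(f)$, some $\mathbf M_j(p,\cdot)$ $\mathbf I$-identifies $f$.

The *record* of a program $p$ on $f$ is the pair $(X,Y)$, where $X=\{x\mid\varphi_p(x){\downarrow}=f(x)\}$ and $Y=\{x\mid\varphi_p(x){\downarrow}\ne f(x)\}$.

**Definition 2** A *standard* is a nonempty family $A$ of pairs of disjoint r.e. sets such that, for all disjoint r.e. $X',Y'$,

$$[(X,Y)\in A\ \wedge\ X\subseteq^*X'\ \wedge\ Y'\subseteq Y]\ \Rightarrow\ (X',Y')\in A.$$

It is regarded as a kind of information by letting $A(f)$ be the set of programs whose record on $f$ lies in $A$. The standard is *sound* if $Y=\emptyset$ in all its pairs. A sound standard is identified with its family of sets $X$.

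The notions $\mathbf{Ap}^d$ and $\mathbf{UAp}^d$ of [JS91] are the sound standards that require $X$ to have lower density, respectively uniform lower density, at least $d$. The version with errors proposed there is the standard $\mathbf{Er}^d=\{(X,Y)\mid\mathbf d(X)\ge d\}$.

**Definition 3** An infinite recursive set $Z$ is *idle* for a kind of information $A$ iff there is a recursive $\alpha$ such that $\alpha(p)\in A(f)$ whenever $p\in A(g)$ and $f,g\in\mathcal R$ agree outside $Z$.

The powers of $2$ are idle for $\mathbf{Ap}^d$, $\mathbf{UAp}^d$ and $\mathbf{Er}^d$: let $\alpha$ delete them from the domain of the program. For any kind $A$ whatever, the odd numbers are idle for the kind $A^+(g)=A(\lambda x.g(2x))$.

### 3.2 Reducibility Between Kinds of Information

**Definition 4** $B$ *translates into* $A$ iff some machine, fed any $f\in\mathcal R$ and given any $q\in B(f)$, converges to a member of $A(f)$.

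**Definition 5** An *$A$-test for $f$* is a $\Sigma_2$ set $S\supseteq A(f)$. Given $q$, $f$ and a relation $Q$, a *$Q$-list* is a list $D$ with $Q(D,q,f)$.

(a) $A$ is *reducible* to $B$ (written: $A\preceq B$) iff there is a $\Sigma_2$ relation $Q$ such that, for all $f\in\mathcal R$ and $q\in B(f)$:

- (R1) every $Q$-list meets $A(f)$;
- (R2) every $A$-test for $f$ includes a $Q$-list.

(b) $A\preceq_kB$ iff there are $\Sigma_2$ relations $Q_1,\dots,Q_k$ with the following property. For all $f\in\mathcal R$, $q\in B(f)$ and $A$-tests $S$ for $f$, there is a $j$ such that $S$ includes a $Q_j$-list, and every $Q_j$-list included in $S$ meets $A(f)$.

Taking $S=\mathbb N$ shows that $\preceq_1$ coincides with $\preceq$.

**Proposition 1** *(a) If $B$ translates into $A$, then $A\preceq B$, and $A\mathbf I\subseteq B\mathbf I$ for each criterion $\mathbf I$ above.*

*(b) If $A$ is a sound standard and $A\preceq B$, then $B$ translates into $A$.*

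**Proof of Proposition 1:** (a) Let $Q(D,q,f)$ say that $D=\{p\}$ and the translator converges to $p$. For the inclusion, run the $A$-learner with the current output of the translator.

(b) The set $\{p\mid\varphi_p\subseteq f\}$ is an $A$-test, uniformly in $f$. By Lemma 1, find in the limit a $Q$-list $D$ inside it. Then $\mathrm{amal}(D)$ makes no errors and extends a member of $A(f)$. So it belongs to $A(f)$. □

**Lemma 2** *Let $A,B$ be any kinds of information with $A\preceq_kB$. Then $A\mathbf I\subseteq B\mathbf{Team}_k\mathbf I$ for $\mathbf I=\mathbf{Ex}^a$ and for $\mathbf I=\mathbf{Bc}$.*

**Proof of Lemma 2:** Let $f\in A\mathbf{Ex}^a(\mathbf M)$ and $q\in B(f)$. Say that $p$ *passes with witness* $(i,l)$ if $\mathbf M(p,f[n])=i$ for all $n\ge l$, and $\varphi_i$ converges to no wrong value at any $x\ge l$. The set $S$ of all $p$ that pass is an $A$-test for $f$.

The $j$-th member of the team uses Lemma 1 to search for a $Q_j$-list $D$ together with a witness $(i_p,l_p)$ for each $p\in D$. It conjectures the program that uses a table of $f$ below $\max_p l_p$, and $\mathrm{amal}(\{i_p\mid p\in D\})$ elsewhere. For the $j$ that Definition 5(b) supplies for $S$, the search converges and $D$ contains some $p\in A(f)$. The final program gives no wrong value, and it diverges only where $\varphi_{i_p}$ does. So it has at most $a$ anomalies.

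For $\mathbf{Bc}$, say that $p$ passes if $\varphi_{\mathbf M(p,f[n])}\subseteq f$ for almost all $n$. This is again an $A$-test. The $j$-th member searches for a $Q_j$-list of passing numbers. If its current list is $D$, it outputs $\mathrm{amal}(\{\mathbf M(p,f[n])\mid p\in D\})$. For the right $j$ and all large $n$, none of these programs gives a wrong value and one of them computes $f$. □

### 3.3 The Comparison Theorems

**Theorem 1** *For any standards $A$ and $B$, $\ A\mathbf{Ex}\subseteq B\mathbf{Ex}\Leftrightarrow A\preceq B$. If $A$ is sound, these conditions hold iff $B$ translates into $A$.*

**Theorem 2** *Let $A$ and $B$ be any kinds of information with a common idle set. For all $k\ge1$, $a\in\mathbb N\cup\{*\}$ and $m\in\mathbb N$, the following are equivalent:*

*(1) $A\preceq_kB$;*

*(2) $A\mathbf{Ex}^a\subseteq B\mathbf{Team}_k\mathbf{Ex}^a$;*

*(3) $A\mathbf{Bc}\subseteq B\mathbf{Team}_k\mathbf{Bc}$;*

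*(4) $A\mathbf{Ex}\subseteq B\mathbf{Team}_k\mathbf{Bc}^m$.*

Theorem 2 says in particular that none of these more liberal criteria can compensate for missing information. Note also that $A\preceq_kB$ iff $A^+\preceq_kB^+$. So $\preceq_k$ characterizes the comparison of completely arbitrary kinds, once learning problems may include data that the information does not concern.

Both proofs use one machine, which we describe first. We attach a sequence $\zeta$ to a function $f$ in one of two ways.

- For Theorem 1, $(f*\zeta)(x)=\langle f(x),\zeta(x)\rangle$.
- For Theorem 2, let $Z=\{z_0<z_1<\cdots\}$ be the idle set. Put $(f*\zeta)(z_i)=\zeta(i)$, and $(f*\zeta)(x)=f(x)$ for $x\notin Z$.

In both cases $\zeta$ can be read from $f*\zeta$, and there is a recursive $\alpha$ such that, for all $f,\zeta\in\mathcal R$,

$$p\in A(f*\zeta)\ \Rightarrow\ \alpha(p)\in A(f).\tag{†}$$

In the first case take $\varphi_{\alpha(p)}=\pi_1\circ\varphi_p$, which loses no correct answer and creates no error. In the second case use Definition 3.

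Define the *weight*

$$\mathrm{wt}_t(p)=p+\mathrm{card}(\{y\mid\langle p,y\rangle\in W_t\}),$$

which may be infinite. Let $\mathrm{wt}_t^n$ be its approximation using $W_t^n$. Every $\Sigma_2$ set equals $\{p\mid\mathrm{wt}_t(p)<\infty\}$ for some $t$.

The machine $\mathbf U$, given $p$ and $(f*\zeta)[n]$, starts with $x=0$ and proceeds as follows.

> If $\zeta(x)$ has not been seen, output $0$.
> Otherwise let $\zeta(x)=\langle e,u,t\rangle$ and $h=\max(W_u^n\cup\{0\})$.
> If $h>x$ and $\mathrm{wt}^n_t(p)>h$, set $x=h$ and repeat. Otherwise output $e$.

Thus each entry that $\mathbf U$ reads offers a program and a pointer to a later entry. The information $p$ serves only to choose between the two. Let $\mathcal K=A\mathbf{Ex}(\mathbf U)$, so that $\mathcal K\in A\mathbf{Ex}$.

Call a string $\sigma$ *closed* if there are $0=x_0<\cdots<x_l=|\sigma|$ such that, for each $i<l$, we have $\sigma(x_i)=\langle e_i,u_i,t_i\rangle$ with $W_{u_i}$ finite and $\max W_{u_i}=x_{i+1}$. The $x_i$ are then unique. Define the list

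$$D(\sigma)=\{\alpha(p)\mid(\exists i<l)[\mathrm{wt}_{t_i}(p)\le x_{i+1}]\}.$$

It is finite because $\mathrm{wt}_t(p)\ge p$. The empty string is closed and has the empty list. The relation "$\sigma$ is closed and $D(\sigma)=D$" is recursive in the halting problem, hence $\Sigma_2$.

**Lemma 3** *Let $f,\zeta\in\mathcal R$, and let $\sigma\subset\zeta$ be closed with $D(\sigma)\cap A(f)=\emptyset$. Suppose that $\zeta(|\sigma|)=\langle e,u,t\rangle$, where $\varphi_e=f*\zeta$, $W_u$ is infinite, and $\mathrm{wt}_t(p)<\infty$ whenever $\alpha(p)\in A(f)$. Then $f*\zeta\in\mathcal K$.*

**Proof of Lemma 3:** Let $p\in A(f*\zeta)$. By (†), $\alpha(p)\in A(f)$, so $\alpha(p)\notin D(\sigma)$. Hence $\mathrm{wt}_{t_i}(p)>x_{i+1}$ for every $i<l$. For all large $n$, therefore, $\mathbf U$ passes through $x_0,\dots,x_l$. For all large $n$ we also have $\max W_u^n\ge\mathrm{wt}_t(p)$, so $\mathbf U$ stops at $x_l$ and outputs $e$. □

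**Proof of Theorem 1:** By Lemma 2 and Proposition 1, it suffices to derive $A\preceq B$ from a machine $\mathbf N$ with $\mathcal K\subseteq B\mathbf{Ex}(\mathbf N)$.

For a program $c$, define *holes* by

$$h_0=1,\qquad h_{i+1}=h_i+1+\varphi_c(i)+\Phi_c(i),$$

continuing as long as $\varphi_c(i)$ converges. The set $H_c$ of holes is recursive uniformly in $c$, since $h_{i+1}\le x$ requires $\Phi_c(i)\le x$. Let $u$ be recursive with $W_{u(c)}=H_c$. For $r=\langle c,e,t\rangle$, define the partial recursive function

$$\zeta_r(x)=\begin{cases}\langle e,u(c),t\rangle&\text{if }x=0;\\ \pi_1(\varphi_c(i))&\text{if }x=h_i;\\ 0&\text{otherwise.}\end{cases}$$

If $\varphi_c$ is total, then $H_c$ is infinite and $\zeta_r$ is total. Otherwise there is a last hole, and it is the only point at which $\zeta_r$ is undefined.

Let $\beta(q,r)$ be a program, computed from $q$ and $r$, for $\lambda x.\langle\varphi_q(x),\zeta_r(x)\rangle$. If $\zeta\in\mathcal R$ extends $\zeta_r$, then the record of $\beta(q,r)$ on $f*\zeta$ is that of $q$ on $f$ with at most one point removed. Thus

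$$q\in B(f)\ \Rightarrow\ \beta(q,r)\in B(f*\zeta).\tag{‡}$$

When there is a last hole $h$, put $\sigma_r=\zeta_r[h]$ and $g_v=f*(\sigma_rv0^\infty)$. The string $\sigma_r$ is closed, and $D(\sigma_r)=\{\alpha(p)\mid\mathrm{wt}_t(p)\le h\}$. Say that $r$ *traps* $\mathbf N$, for $q$ and $f$, if there is a last hole $h$ and

$$(\forall v)(\forall n\ge h)\,[\mathbf N(\beta(q,r),g_v[n])=\mathbf N(\beta(q,r),g_0[h])].$$

Let $Q(D,q,f)$ hold iff $D=D(\sigma_r)$ for some $r$ that traps $\mathbf N$. This relation is $\Sigma_2$. Fix $f\in\mathcal R$ and $q\in B(f)$.

**Claim 1** *Every $Q$-list meets $A(f)$.*

**Proof of Claim 1:** Suppose that $r$ traps $\mathbf N$ and $D(\sigma_r)\cap A(f)=\emptyset$. Fix $u',t'$ with $W_{u'}=\mathbb N$ and $W_{t'}=\emptyset$. By the recursion theorem, there are infinitely many $e'$ with $\varphi_{e'}=g_{\langle e',u',t'\rangle}$. These functions are distinct, and by Lemma 3 they belong to $\mathcal K$. By (‡), $\mathbf N(\beta(q,r),\cdot)$ must identify each of them. But it converges to the same program on all of them, a contradiction. □

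**Claim 2** *Every $A$-test $S$ for $f$ includes a $Q$-list.*

**Proof of Claim 2:** Choose $t$ such that $\mathrm{wt}_t(p)<\infty$ iff $\alpha(p)\in S$. By the double recursion theorem there are $c,e$ such that, with $r=\langle c,e,t\rangle$, we have $\varphi_e=f*\zeta_r$, and $\varphi_c(i)$ is computed as follows.

> Compute $\varphi_c(0),\dots,\varphi_c(i-1)$, and then $h_i$ and $\sigma=\zeta_r[h_i]$.
> Search for $v$ and $n\ge h_i$ such that $\mathbf N(\beta(q,r),\cdot)$ has different outputs on the initial segments of $f*(\sigma v0^\infty)$ of lengths $h_i$ and $n$.
> If they are found, output $\langle v,n\rangle$.

Suppose that $\varphi_c$ is total. Since $h_{i+1}>n$, the two segments found for $i$ are initial segments of $\varphi_e$. So $\mathbf N(\beta(q,r),\cdot)$ diverges on $\varphi_e$. But Lemma 3, applied to the empty string, gives $\varphi_e\in\mathcal K$. In view of (‡), this is a contradiction.

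Hence there is a least $i$ with $\varphi_c(i)$ undefined. Then $h_i$ is the last hole and the search for $i$ fails, so $r$ traps $\mathbf N$. Each member of $D(\sigma_r)$ is $\alpha(p)$ for some $p$ of finite weight. So $D(\sigma_r)\subseteq S$. □

The two claims are (R1) and (R2). ■ Theorem 1.

The construction in Claim 2 uses a program for $f$, which the reduction does not have. This does no harm, because the construction only shows that a trap exists. By Claim 1, any trap found from the data will serve.

**Proof of Theorem 2:** Lemma 2 shows that (1) implies (2) and (3). Each of these implies (4), by patching conjectures with the data. Assume (4), and let $\mathbf N_1,\dots,\mathbf N_k$ witness $\mathcal K\in B\mathbf{Team}_k\mathbf{Bc}^m$. Let $\beta$ witness that $Z$ is idle for $B$.

Given $q$ and $f$, say that $\sigma$ *silences* $\mathbf N_i$ if, for every string $\tau\supseteq\sigma$ and every $n>z_{|\sigma|}$, the program

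$$\mathbf N_i(\beta(q),(f*\tau0^\infty)[n])$$

halts on at most $m$ elements of $Z\cap[n,\infty)$. This condition is $\Pi_1$ in $f$ and is inherited by extensions of $\sigma$. A machine silenced by $\sigma$, when given $\beta(q)$, fails to $\mathbf{Bc}^m$-identify every $f*\zeta$ with $\zeta\supset\sigma$.

Let $Q_j(D,q,f)$ hold iff $D=D(\sigma)$ for some closed $\sigma$ that silences at least $j$ of the machines. These relations are $\Sigma_2$.

Fix $f\in\mathcal R$, $q\in B(f)$, and an $A$-test $S$ for $f$. Let $j\le k$ be greatest such that some closed $\sigma$ with $D(\sigma)\subseteq S$ silences at least $j$ machines. The empty string shows that such a $j\ge0$ exists.

**Claim 3** *If $\sigma$ is closed, $D(\sigma)\subseteq S$, and $\sigma$ silences at least $j$ machines, then $D(\sigma)$ meets $A(f)$.*

**Proof of Claim 3:** Suppose that $\sigma$ is a counterexample. By maximality it silences exactly $j$ machines. Choose $t$ such that $\mathrm{wt}_t(p)<\infty$ iff $\alpha(p)\in S$. By the double recursion theorem, the following construction may use its own indices $e$ and $u$. Let $\sigma_0$ be $\sigma$ followed by the entry $\langle e,u,t\rangle$.

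> **Stage $s$.** Enumerate $|\sigma_s|$ into $W_u$. If $j=k$, let $\sigma_{s+1}=\sigma_s0$ and end the stage.
>
> Otherwise take the next machine $\mathbf N_i$, in cyclic order, among those not silenced by $\sigma$. Search for $\tau\supseteq\sigma_s$, $n>z_{|\sigma_s|}$, and $m+1$ elements of $Z\cap[n,\infty)$ on which the program $\mathbf N_i(\beta(q),(f*\tau0^\infty)[n])$ halts.
>
> If they are found, choose $\sigma_{s+1}\supset\sigma_s$ so that every $f*\zeta$ with $\zeta\supset\sigma_{s+1}$ extends $(f*\tau0^\infty)[n]$ and differs from that program on these $m+1$ elements.

The last choice is possible because the elements lie in $Z$ and are at least $n$. Let $\varphi_e=f*\bigcup_s\sigma_s$.

Suppose that every stage ends. Then $\varphi_e\in\mathcal K$ by Lemma 3, and $\beta(q)\in B(\varphi_e)$. The machines silenced by $\sigma$ fail on $\varphi_e$. Each of the others infinitely often outputs a conjecture with more than $m$ errors. This contradicts the choice of the team.

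So some stage $s$ does not end. Then $\max W_u=|\sigma_s|$, so $\sigma_s$ is closed. Each new member of its list is $\alpha(p)$ for some $p$ with $\mathrm{wt}_t(p)<\infty$, so $D(\sigma_s)\subseteq S$. Finally, $\sigma_s$ silences at least $j+1$ machines. This contradicts the choice of $j$. □

The empty list does not meet $A(f)$, so Claim 3 forces $j\ge1$. This $j$ satisfies Definition 5(b). ■ Theorem 2.

**Corollary 1** *Let $A$ and $B$ have a common idle set. Let $\mathbf I$ be some $\mathbf{Ex}^a$ or $\mathbf{Bc}$, and let $\mathbf J$ be some $\mathbf{Ex}^b$ or some $\mathbf{Bc}^m$ with $m\in\mathbb N$. Then*

$$A\mathbf I\subseteq B\mathbf J\ \Leftrightarrow\ [\,\mathbf I\subseteq\mathbf J\text{ and }A\preceq B\,].$$

*If $A$ is a sound standard, $\mathbf I$ may also be any $\mathbf{Bc}^n$ with $n\in\mathbb N$.*

**Proof of Corollary 1:** The right side gives $A\mathbf I\subseteq B\mathbf I\subseteq B\mathbf J$, by Lemma 2 or Proposition 1. The left side gives $A\preceq B$ by Theorem 2. To obtain $\mathbf I\subseteq\mathbf J$, fix $f\in\mathcal R$ and $q\in B(f)$, and let $\mathcal C\in\mathbf I$. The class $\{f*\zeta\mid\zeta\in\mathcal C\}$ is in $\mathbf I$, hence in $B\mathbf J$. The single number $\beta(q)$ is valid $B$-information for all its members, so the class is in $\mathbf J$. Restricting conjectures to $Z$ gives $\mathcal C\in\mathbf J$. □

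Two simpler candidates for the characterizing condition are translation, and the ability to bound the least member of $A(f)$ in the limit. For sound $A$ they agree, by amalgamation. In general the first is too strong and the second is too weak.

**Proposition 2** *(a) Let $A(f)=\{j\le2\mid f(2x)\ne j\text{ for infinitely many }x\}$ and $B(f)=\mathbb N$. Then $A\preceq B$, but $B$ does not translate into $A$.*

*(b) Let $B(f)=\{b\mid b\ge\min\mathbf{Er}^1(f)\}$. Then $\mathbf{Er}^1\mathbf{Ex}\not\subseteq B\mathbf{Bc}^m$ for every $m\in\mathbb N$.*

**Proof of Proposition 2:** (a) The set $A(f)$ always has at least two elements. So the two-element subsets of $\{0,1,2\}$ serve as $Q$-lists. A translator given $0$ would converge on every recursive function. It would therefore have a constant output $j$ on all extensions of some $\sigma$, since otherwise a search for mind changes builds a recursive function on which it diverges. It then fails on $\sigma j^\infty$.

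(b) The powers of $2$ are idle for both kinds, so it suffices to refute $\mathbf{Er}^1\preceq B$. Say that $p$ *obeys* $c$ on $f$ if, for all $n$, it gives at most $c+n/2$ wrong values below $n$. Obeying some $c$ is an $\mathbf{Er}^1$-test. By Lemma 1, a reduction would give a machine $\mathbf T$ that, for $b\in B(f)$, converges to a pair $(D,c)$ such that $D$ meets $\mathbf{Er}^1(f)$ and all members of $D$ obey $c$.

By the recursion theorem, take $b$ larger than an index of the zero function such that $\varphi_b$ is built by repeatedly searching for an extension on which $\mathbf T(b,\cdot)$ changes its output. If $\varphi_b$ were total, then $b\in B(\varphi_b)$ and $\mathbf T$ would diverge. So $\mathbf T(b,\cdot)$ has a constant output $(D,c)$ on all extensions of some $\sigma$.

Now $b\in B(f)$ for every $f$ of finite support. Taking $f=\sigma0^\infty$ shows that some $p\in D$ has a domain of density $1$. For large $n$, choose $f\supset\sigma$ of finite support that contradicts $\varphi_p$ wherever it is defined in $[|\sigma|,n)$. Then $p$ does not obey $c$ on $f$, a contradiction. □

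### 3.4 Quality of Explanations and the Encoding of Experiments

For sound standards, the comparison can be stated without any reference to machines.

**Theorem 3** *For sound standards $A$ and $B$, $\ A\mathbf{Ex}\subseteq B\mathbf{Ex}$ iff $B\subseteq A$ as families of r.e. sets.*

**Proof of Theorem 3:** If $B\subseteq A$, the inclusion is immediate. Conversely, Theorem 1 gives a machine $\mathbf T$ that translates $B$ into $A$. Let $X\in B$, with a recursive enumeration by finite sets $X_s$. By the recursion theorem, define a program $q$ as follows, starting from the empty string $\sigma_0$.

> **Step $s$.** For each $x\in X_s$ at which $\varphi_q$ is not yet defined, put $\varphi_q(x)=(\sigma_s0^\infty)(x)$.
> Look among the first $s$ strings for a $\tau\supset\sigma_s$ that contradicts no value of $\varphi_q$ defined so far and has $\mathbf T(q,\tau)\ne\mathbf T(q,\sigma_s)$.
> Let $\sigma_{s+1}$ be the first such $\tau$ if there is one, and $\sigma_s$ otherwise.

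The domain of $\varphi_q$ is $X$, and no $\sigma_s$ contradicts $\varphi_q$. If $\sigma_s$ changed infinitely often, $\mathbf T(q,\cdot)$ would diverge on the recursive function $\bigcup_s\sigma_s$, for which $q$ is valid $B$-information. So there is a final string $\sigma$, and $\varphi_q\subseteq g=\sigma0^\infty$. On every extension of $\sigma$ that is consistent with $\varphi_q$, the output of $\mathbf T(q,\cdot)$ is $p=\mathbf T(q,\sigma)$. In particular, $p\in A(g)$.

Let $x\notin X$ with $x\ge|\sigma|$, and obtain $g'$ from $g$ by changing its value at $x$. Then $q\in B(g')$, so $p\in A(g')$ as well. Since $A$ is sound, $\varphi_p(x)$ is undefined. Thus $W_p\subseteq^*X$, and so $X\in A$. ■ Theorem 3.

By Theorems 2 and 3, the density separations of [JS91] need only a single set each. A recursive set of density $1$ and uniform density $0$ gives $\mathbf{UAp}^d\mathbf{Ex}\not\subseteq\mathbf{Ap}^1\mathbf{Bc}^m$ for $d>0$. A periodic set with density in $[d_1,d_2)$ gives $\mathbf{Ap}^{d_2}\mathbf{Ex}\not\subseteq\mathbf{UAp}^{d_1}\mathbf{Bc}^m$.

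Theorem 3 also determines the dependence on the encoding. Measuring density in a new recursive numbering of the experiments leaves $\mathbf{Ap}^d\mathbf{Ex}$ unchanged exactly when the same r.e. sets have density at least $d$ in both numberings.

**Definition 6** A standard $A$ is *invariant* iff $(\pi(X),\pi(Y))\in A$ for every $(X,Y)\in A$ and every recursive permutation $\pi$.

**Theorem 4** *Let $A$ be an invariant standard.*

*(a) If $A$ contains a pair $(X,Y)$ with $X$ finite or $Y$ infinite, then $A\mathbf I=\mathbf I$ for every criterion $\mathbf I$ of Section 3.1.*

*(b) Otherwise there is a unique sound standard $F$ with $A\mathbf{Ex}=F\mathbf{Ex}$, and this class properly includes $\mathbf{Ex}$. The standard $F$ is invariant. It is either the family of all infinite r.e. sets, or a family of simple and cofinite sets.*

**Proof of Theorem 4:** (a) It suffices to find one program that lies in $A(f)$ for all $f$. If $X$ is finite, a program for the empty function will do.

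Suppose that $Y$ is infinite. Choose an infinite, coinfinite recursive $V\subseteq Y$. Then $(\overline V,V)\in A$. By invariance, this holds for every infinite, coinfinite recursive $V$. Given disjoint r.e. sets $X',Y'$ with $X'$ infinite, choose such a $V$ with $\overline V\subseteq X'$. Then $Y'\subseteq V$, so $(X',Y')\in A$. Thus $A$ accepts every program that is correct infinitely often. The function $\psi(\langle i,j\rangle)=\varphi_i(\langle i,j\rangle)$ is correct infinitely often on every $f\in\mathcal R$.

(b) Let $F=\{X\mid(X,\emptyset)\in A\}$, which is an invariant sound standard. We have $F(f)\subseteq A(f)$ for all $f$. Conversely, $A$ translates into $F$ by deleting the finitely many errors as they are discovered. Hence $A\mathbf{Ex}=F\mathbf{Ex}$, and $F$ is unique by Theorem 3. The standard consisting of all r.e. sets gives $\mathbf{Ex}$, and $\emptyset\notin F$. So Theorem 3 also gives $\mathbf{Ex}\subset F\mathbf{Ex}$.

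Suppose that some $X\in F$ is neither simple nor cofinite. Then $X$ is infinite and disjoint from an infinite recursive set $V$, so $\overline V\in F$. By invariance, $F$ contains all infinite, coinfinite recursive sets. Hence it contains all infinite r.e. sets. ■ Theorem 4.

Post's classification of r.e. sets therefore yields a scale of quality that is independent of the encoding. Consider the infinite, the simple, the hypersimple, the hyperhypersimple, and the cofinite r.e. sets, with the cofinite sets adjoined to each family. These families are invariant sound standards and strictly decrease [Rog67]. By Theorem 3, their $\mathbf{Ex}$-learning powers strictly increase.

## 4 Language Learning

### 4.1 Fundamental Paradigms and Kinds of Information

A *text* for an r.e. language $L$ is an enumeration of $L$ in which pauses are allowed. A finite segment is *in* $L$ if all numbers in it belong to $L$. On every text for $L$, $\mathbf{TxtEx}$-identification requires convergence to a grammar for $L$ [Gol67]. $\mathbf{TxtBc}^m$-identification requires almost all conjectures to have at most $m$ errors [CL82]. $\mathbf{TxtFex}_*$-identification requires finitely many distinct conjectures, and correctness from some point on [Cas99].

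A kind of information now assigns a nonempty set $A(L)$ to each r.e. language. Definitions 1 and 3 carry over directly. In Definition 5 we use relations that can be verified from text, namely those of the form

$$(\exists w)(\exists\text{ finite }F\subseteq L)(\forall s)(\forall\text{ finite }G\subseteq L)\,P(x,w,F,s,G),$$

with $P$ recursive. They are closed under finite conjunction and existential quantification, and for a fixed r.e. $L$ they define $\Sigma_2$ sets. Lemma 1 holds for them on every text: choose the least witness whose $F$ has appeared and which the data have not refuted.

### 4.2 The Comparison Theorem for Languages

**Theorem 5** *Let $A$ and $B$ be kinds of information for languages with a common idle set. For all $k\ge1$ and $m\in\mathbb N$, the following are equivalent:*

*(1) $A\preceq_kB$;*

*(2) $A\mathbf{TxtFex}_*\subseteq B\mathbf{Team}_k\mathbf{TxtFex}_*$;*

*(3) $A\mathbf{TxtEx}\subseteq B\mathbf{Team}_k\mathbf{TxtBc}^m$.*

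**Proof of Theorem 5:** (1) ⇒ (2). Let $L\in A\mathbf{TxtFex}_*(\mathbf M)$. Say that $p$ passes with witness $(\rho,b)$ if $\rho$ is in $L$ and $\mathbf M(p,\tau)\le b$ for all $\tau\supseteq\rho$ in $L$. Every $p\in A(L)$ passes, since otherwise the conjectures would be unbounded on some text for $L$. For such $p$, the number $b$ in any witness bounds a grammar for $L$.

As in Lemma 2, member $j$ searches for a $Q_j$-list with witnesses for all its elements, and takes the largest $b$ among them. For the right $j$, this converges to a bound on a grammar for $L$. At time $n$ the member outputs the least $i\le b$ that maximizes the length, capped at $n$, of initial agreement between $W_i^n$ and the set of data seen. This length tends to infinity if $W_i=L$ and is bounded otherwise. So the member $\mathbf{TxtFex}_*$-identifies $L$.

(2) ⇒ (3) is immediate.

(3) ⇒ (1). Let $Z$, $\alpha$ and $\beta$ be as for Theorem 2. For a string or function $\zeta$, put

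$$L*\zeta=(L-Z)\cup\{z_{\langle x,\zeta(x)\rangle}\mid x\in\mathrm{domain}(\zeta)\}.$$

Let $\mathbf U$ read $\zeta(x)$ as the first $y$ for which $z_{\langle x,y\rangle}$ appears in the text, and let $\mathcal K=A\mathbf{TxtEx}(\mathbf U)$. Lemma 3 holds, with the same proof, when $W_e=L*\zeta$ replaces $\varphi_e=f*\zeta$. Let $\mathbf N_1,\dots,\mathbf N_k$ be the team that (3) supplies for $\mathcal K$.

Consider pairs $(\sigma,\rho)$ with $\rho$ in $L*\sigma$. Such a pair *silences* $\mathbf N_i$ if, for all strings $\sigma'\supseteq\sigma$ and all $\tau\supseteq\rho$ in $L*\sigma'$, the grammar $\mathbf N_i(\beta(q),\tau)$ enumerates at most $m$ numbers $z_{\langle x,y\rangle}$ with $x\ge|\sigma'|$. Silencing is inherited by extensions of the pair. For any total $\zeta\supset\sigma$, a silenced machine fails on every text for $L*\zeta$ that extends $\rho$.

Let $Q_j(D,q,L)$ hold iff $D=D(\sigma)$ for some pair with $\sigma$ closed that silences at least $j$ machines. This relation has the required form.

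Fix $L$, $q\in B(L)$ and an $A$-test $S$. Let $j\ge0$ be greatest such that some pair with $\sigma$ closed and $D(\sigma)\subseteq S$ silences at least $j$ machines. As before, it suffices to show that $D(\sigma)$ meets $A(L)$ for every such pair. Suppose that $(\sigma,\rho)$ is a counterexample. Take $t,e,u$ and $\sigma_0$ as in Claim 3, with $\rho_0=\rho$ and $W_e=\bigcup_sL*\sigma_s$.

> **Stage $s$.** Enumerate $|\sigma_s|$ into $W_u$. If $j=k$, let $\tau=\rho_s$ and $\sigma_{s+1}=\sigma_s0$.
>
> Otherwise take the next machine, in cyclic order, not silenced by $(\sigma,\rho)$. Search for $\sigma'$, $\tau$ and $m+1$ numbers $z_{\langle x,y\rangle}$ showing that $(\sigma_s,\rho_s)$ does not silence it. If they are found, choose $\sigma_{s+1}\supset\sigma'$ with $\sigma_{s+1}(x)$ defined and different from $y$ for each of these numbers.
>
> Let $\rho_{s+1}$ be $\tau$ followed by the elements of $L_s*\sigma_{s+1}$, where $L_s$ is the part of $L$ enumerated in $s$ steps.

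If every stage ends, then $W_e\in\mathcal K$ and $\beta(q)\in B(W_e)$, and $\bigcup_s\rho_s$ is a text for $W_e$ on which all the machines fail. If stage $s$ does not end, then $\sigma_s$ is closed, $D(\sigma_s)\subseteq S$, and $(\sigma_s,\rho_s)$ silences at least $j+1$ machines. Both cases are contradictory. ■ Theorem 5.

In condition (2), $\mathbf{TxtFex}_*$ cannot be replaced by $\mathbf{TxtEx}$. By [JS96], there are a class $\mathcal L\notin\mathbf{TxtEx}$ and three machines, at least two of which $\mathbf{TxtEx}$-identify each member of $\mathcal L$. If $\{x\mid2x\in L\}\in\mathcal L$, let $A(L)$ name the machines that identify this language. Otherwise let $A(L)$ name all three. As in Proposition 2(a), $A$ is reducible to the trivial kind $B(L)=\mathbb N$. Yet the copy of $\mathcal L$ on the even numbers lies in $A\mathbf{TxtEx}-\mathbf{TxtEx}$.

## 5 Conclusions

The aim of this paper was to determine when one kind of partial explanation is better than another. For $\mathbf{Ex}$-identification and any two standards, the answer is a reducibility between the kinds of explanation themselves. In the presence of a common idle set, the same reducibility governs arbitrary information and several criteria at once. The two objections raised in [JS91] turn out to constrain each other, since a useful standard that tolerates infinitely many errors must depend on the encoding. This last conclusion uses the assumption, part of Definition 2, that silence is never worse than a wrong answer.

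Three limitations suggest further work. For standards without a common idle set, necessity of the reducibility has been proved only for $\mathbf{Ex}$ and a single machine. The approximate identification criteria considered in [JS91] are not covered. Finally, exact comparison theorems for $\mathbf{TxtEx}$, and for $\mathbf{Bc}^m$ with $m\ge1$ when explanations may err, are left open.
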